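# Monotone Probabilistic Planning: Negation, Correlation, and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative conditions can be compiled out of a probabilistic planning problem, and so can correlations among the effects of an action. This paper shows that no polynomial-time translation removes both while preserving the probability of success, unless PSPACE = EXPTIME. The reason is that in *monotone* problems, where making a proposition true never makes another less likely, deciding whether the goal can be reached with probability 1 is PSPACE-complete rather than EXPTIME-complete. The drop occurs only at probability 1: for every fixed threshold strictly between 0 and 1, monotone planning is EXPTIME-complete. With a polynomial horizon, the two problems are NP-complete and PSPACE-complete, respectively. For STRIPS with positive preconditions, the paper also determines exactly which patterns of correlated effects make probability-1 planning EXPTIME-complete.

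## Introduction

Two features of planning languages are commonly treated as conveniences. One is negation, which is removed by giving each proposition a complementary partner (Bäckström 1995; Nebel 2000). The other is correlation among effects, which Littman (1997) removed by simulating one action with a sequence of actions whose effects are independent.

Each construction uses the feature that the other removes. When a random proposition is given a partner, the two must be perfectly anticorrelated. When that anticorrelation is simulated sequentially, some step must test that a proposition is false. This paper asks whether the circle can be broken.

The question leads to monotone planning problems. These include networks of noisy-or nodes and STRIPS domains with positive preconditions and independent effects, such as drives that may puncture a tire and repairs that may fail. Actions may still delete propositions, and dead ends are allowed. Our results for these problems are in bold below. Here $\theta$ is the required probability of success, and every entry is a completeness result.

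| | general, fixed $0<\theta\le1$ | monotone, fixed $0<\theta<1$ | monotone, $\theta=1$ |
|---|---|---|---|
| unbounded horizon | EXPTIME | **EXPTIME** | **PSPACE** |
| polynomial horizon | PSPACE | **PSPACE** | **NP** |

The first column is due to Littman (1997), whose reductions work at $\theta=1$. Rintanen (2004) proved the corresponding EXPTIME result for nondeterministic planning, where probability-1 plans are called strong cyclic (Cimatti et al. 2003). Lower complexities have been obtained by restricting the form of the plan (Littman, Goldsmith, & Mundhenk 1998) or the number of faults in an execution (Domshlak 2013). Our PSPACE bound restricts neither. Monotone influences are familiar from qualitative probabilistic networks (Wellman 1990), and orderings of states have been used to shrink Markov decision processes (Le Roux & Pérez 2018). We know of no earlier work showing that such an ordering lowers the complexity of probability-1 planning.

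The next section proves the PSPACE bound, and the one after it treats thresholds below 1. We then consider polynomial horizons. The last technical section derives the consequences for translations between representations.

### Basic Definitions

A planning problem has $n$ propositions, an initial state, a goal set $g$, and a set of actions. A *state* is the set of propositions that are true, and it is a goal state if it contains $g$.

In Littman's ST representation, an action lists propositions $p_1,\dots,p_k$ and gives a decision tree for each. The $i$th tree specifies a rational probability
$$q_i(s,y_1,\dots,y_{i-1})$$
that $p_i$ is true after the action. Here $s$ is the old state and $y_j$ is the new value of $p_j$. Unlisted propositions keep their values, and a "no change" leaf abbreviates a test of the old value of $p_i$. We assume that no path tests the same argument twice. The representation IT forbids dependence on the $y_j$, so that effects are independent. SF and IF are the variants with full tables in place of trees. The arguments of a table are its *parents*.

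A problem is **monotone** if every $q_i$ is nondecreasing in every argument. This can be checked in polynomial time. A tree fails the condition exactly when it has leaves $u,u'$ such that $u$ has the larger label and no argument is true on the path to $u$ and false on the path to $u'$.

Positive preconditions fit this framework by a device of Littman's. Put a proposition no-error in the initial state and the goal set. Each action applies its effects unconditionally and replaces no-error by the conjunction of no-error with its preconditions.

Plans observe the state. Let $v_l(s)$ be the maximum probability of reaching a goal state from $s$ within $l$ steps, and let $v(s)=\lim_l v_l(s)$. The *value* of a problem is $v$ at its initial state. As in any finite Markov decision process (MDP), these maxima are attained by deterministic plans (Puterman 1994), and every action $a$ available in $s$ satisfies
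$$v(s)\ \ge\ \sum_t P(t\mid s,a)\,v(t). \tag{1}$$
The *outcomes* of $(s,a)$ are the states $t$ with $P(t\mid s,a)>0$.

*Plan existence* asks whether the value is at least $\theta$. The *almost-sure* problem is the case $\theta=1$. The *polynomial-horizon* versions use $v_l$, with $l$ given in unary. For ST, plan existence is in EXPTIME and its polynomial-horizon version is in PSPACE (Littman 1997).

## Almost-Sure Plan Existence

This section shows that almost-sure monotone planning is PSPACE-complete. The starting point is that every action has a worst outcome that is easy to identify.

**Lemma 1** *In a monotone ST problem:*

*(a) $v_l$ and $v$ are nondecreasing under inclusion of states.*

*(b) Each $(s,a)$ has an outcome $f(s,a)$, computable in polynomial time, that is contained in every outcome of $(s',a)$ for every $s'\supseteq s$.*

**Proof:** Execute an action by drawing independent uniform $U_i\in[0,1)$ and setting $y_i=1$ when $U_i<q_i$. For fixed draws, induction on $i$ shows that the successor is nondecreasing in $s$. Supersets of goal states are goal states, so (a) follows by induction on $l$.

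For (b), set $y_i=1$ exactly when $q_i(s,y_1,\dots,y_{i-1})=1$. This outcome has positive probability. Let $y'$ describe any outcome of $(s',a)$, and suppose $y'_j\ge y_j$ for all $j<i$. If $y_i=1$, then $q_i(s',y'_1,\dots,y'_{i-1})=1$ by monotonicity, so $y'_i=1$. □

Planning for the worst outcome is too pessimistic, because an action that may fail can sometimes be retried until it succeeds. Planning for the best outcome is too optimistic, because a failure may use up something irreplaceable. Whether a failure can be repaired depends on other risky actions, whose failures must be repaired in turn.

The standard algorithm alternates a reachability computation with the removal of unsafe actions (de Alfaro 1997), and the number of rounds can be linear in the number of states. For general explicit MDPs the problem is P-complete (Papadimitriou & Tsitsiklis 1987). We show that logarithmically many rounds of a different procedure suffice when worst outcomes are known. The analysis uses a halving argument like the one in Borůvka's (1926) spanning-tree algorithm.

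**Theorem 1** *Suppose that an explicit MDP of size $N$ is given together with, for each state $s$ and available action $a$, an outcome $f(s,a)$ that is promised to have the least value $v$ among the outcomes of $(s,a)$. Then the set $W=\{s:v(s)=1\}$ can be computed in $\mathrm{NC}^3$, and in space $O(\log^3N)$.*

**Proof:** We define preorders $R_0\subseteq R_1\subseteq\cdots$ on the states. The relation $R_0$ is the reflexive and transitive closure of the pairs $(s,f(s,a))$.

Given $R_k$ and a state $r$, call $(s,a)$ *recoverable for $r$* if $f(s,a)\,R_k\,r$. Write $r\Rightarrow_k t$ if there is a path from $r$ to $t$ in which each step goes from a state $s$ to an arbitrary outcome of a pair $(s,a)$ that is recoverable for $r$. Let $R_{k+1}$ be the transitive closure of $R_k\cup{\Rightarrow_k}$.

We claim that, for $k=\lfloor\log_2N\rfloor+1$, a state lies in $W$ if and only if it reaches a goal state under $R_k$.

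*Soundness.* We show by induction on $k$ that $x\,R_k\,y$ implies $v(x)\ge v(y)$. For $R_0$, this follows from (1) and the promise.

For the inductive step, it suffices to show that every state on a path witnessing $r\Rightarrow_k t$ has value $v(r)$. Suppose that $v(s)=v(r)$ and that $(s,a)$ is recoverable for $r$. Then
$$v(r)=v(s)\ \ge\ \sum_{t'}P(t'\mid s,a)v(t')\ \ge\ v(f(s,a))\ \ge\ v(r),$$
where the last inequality is the inductive hypothesis. The average value of the outcomes therefore equals their minimum value, and all of them have value $v(r)$.

In particular, a state that reaches a goal under $R_k$ lies in $W$. Also, mutually reachable states have equal values.

*Completeness.* A *trap* of $R_k$ is a class $C\subseteq W$ of mutually reachable states that contains no goal and reaches no state of $W\setminus C$. Traps occur only in the analysis; the algorithm does not look for them. Since $W$ is finite, we have:

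> (∗) Every state of $W$ reaches a goal or a trap under $R_k$.

To see this, take a last class among the classes in $W$ that the state reaches.

Let $C$ be a trap of $R_k$ and let $r\in C$. We show that, under $R_{k+1}$, the state $r$ reaches a goal or a different trap of $R_k$. Some plan succeeds from $r$ with probability 1. Take one of its successful executions,
$$r=s_0,\ a_0,\ s_1,\ a_1,\ \dots,\ s_m,$$
ending at the first goal state. Every outcome of every $(s_i,a_i)$ lies in $W$, since otherwise the plan would fail with positive probability.

If all these pairs are recoverable for $r$, then $r\Rightarrow_k s_m$, and $r$ reaches a goal. Otherwise, let $(s_i,a_i)$ be the first pair that is not, and put $u=f(s_i,a_i)$. Then $r\Rightarrow_k s_i$ and $s_i\,R_0\,u$, so $r\,R_{k+1}\,u$. Since $u\in W$, it reaches a goal or a trap under $R_k$. That trap cannot be $C$, because $u$ does not reach $r$ under $R_k$.

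Now let $C'$ be a trap of $R_{k+1}$. Its states reach no goal, and every state of $W$ that they reach lies in $C'$. By (∗), $C'$ contains a trap of $R_k$. By the preceding argument, it contains a second one.

Thus each round at least halves the number of traps. There are at most $N$ at the start, so none remain after $\lfloor\log_2N\rfloor+1$ rounds. The claim follows from (∗).

*Resources.* A round consists of one reachability computation for each $r$, performed in parallel, followed by a transitive closure. Both are in $\mathrm{NC}^2$, which gives $\mathrm{NC}^3$ overall. For the space bound, answer a query to $R_{k+1}$ by two nested applications of Savitch's (1970) algorithm, answering queries to $R_k$ recursively. Each of the $O(\log N)$ levels uses $O(\log^2N)$ space. □

All our lower bounds use one encoding. A **coin game** consists of a circuit $\delta:\{0,1\}^{m+2}\to\{0,1\}^m$, a starting configuration, and a winning configuration $z_*$. In each round, a fair coin $c$ is tossed and shown to the planner. The planner gives a *report* $c'$ and chooses a bit $b$, and the configuration $z$ becomes $\delta(z,b,c')$. The planner wins on reaching $z_*$.

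In the *honest* game, the report must equal $c$. In the *one-sided* game, any $c'\le c$ is allowed: the planner can conceal heads but cannot invent them.

**Lemma 2** *From a coin game, one can construct in polynomial time a monotone IF problem and a polynomially bounded integer $J$ with the following property. For every $l$, the optimal probability of reaching the goal within $Jl$ steps equals that of winning the one-sided game within $l$ rounds. Every table has at most one parent, and only one table entry is different from 0 and 1.*

*Replacing one table by a nonmonotone table gives the same correspondence for the honest game.*

**Proof:** Assume that $\delta$ has gates of fan-in at most two and that its outputs are gates. Use a Boolean register for each bit of $z$, for $b$ and $c'$, and for each gate. A further register pc cycles through $J$ instructions. Instruction 1 tosses the coin, instruction 2 writes the report, and instruction 3 chooses $b$. The remaining instructions evaluate the gates in order, copy the outputs to $z$, and reset $b$, $c'$, and the gate registers to 0.

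Describe an action by triples $(r,\alpha,\gamma)$, meaning that register $r$ should hold $\alpha$ before the action and will hold $\gamma$ afterward. Every action for instruction $j$ includes $(\mathrm{pc},j,j+1)$, with $J+1$ read as 1. Instruction 1 has one action. Instructions 2 and 3 have two each, one for each bit that can be written over the 0. Every other instruction has one action for each assignment to the at most three Boolean registers it involves.

Introduce a proposition $[r=\alpha]$ for each register and value. Implement $(r,\alpha,\gamma)$ by copying the old value of $[r=\alpha]$ into $[r=\gamma]$ and making the other propositions of $r$ false.

There is one more proposition, heads. The toss makes it true with probability $1/2$ if $[\mathrm{pc}=1]$ is true, and makes it false otherwise. Every other action makes it false. The action reporting 1 is modified so that it copies heads, rather than $[\mathrm{pc}=2]$, into $[\mathrm{pc}=3]$.

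The initial state and the goal set both specify $\mathrm{pc}=1$ and zeros in the registers outside $z$. They specify the starting and winning values of $z$, respectively.

By induction, each register has at most one true proposition, and heads implies $[\mathrm{pc}=2]$. Call a register *lost* if none of its propositions is true. A lost register stays lost, and the goal is then unreachable. An action loses a register exactly when one of its triples does not match the current state, or when it reports 1 without heads. The remaining executions are precisely the plays of the one-sided game, at $J$ steps per round.

For the honest game, let the action reporting 0 set $[\mathrm{pc}=3]$ to $[\mathrm{pc}=2]\wedge\neg\text{heads}$. □

**Theorem 2** *Almost-sure plan existence for monotone ST is PSPACE-complete. Hardness holds for monotone IF with at most one parent per table.*

**Proof:** By Lemma 1, the function $f$ satisfies the promise of Theorem 1. The MDP has exponential size, and both $f$ and the outcome relation are computable in polynomial time. Running the space-bounded algorithm of Theorem 1, and computing entries of its input as they are needed, takes polynomial space.

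For hardness, which is essentially that of deterministic planning (Bylander 1994), let $\delta$ ignore $b$ and $c'$ and perform one step of a polynomial-space machine with a unique accepting configuration. Apply Lemma 2. □

## Thresholds Below One

This section shows that Theorem 2 does not survive even a doubly exponentially small tolerance for failure.

The obstacle to a hardness proof is that the planner can conceal heads. We limit concealment by repeating a game many times and requiring about half of all reports to be heads. Quotas of this kind are used in mechanism design (Jackson & Sonnenschein 2007). The game being repeated must expose a false claim with constant probability, so we take it from an interactive proof.

**Lemma 3** *For each $L\in\mathrm{EXPTIME}$, a polynomial-time algorithm maps $x$ to a coin game and an integer $T$, written in binary, such that:*

- *after $T$ rounds, every play is at $z_*$ or at a losing configuration, both of which are absorbing;*
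- *if $x\in L$, some strategy wins the honest game for every sequence of coins;*
- *if $x\notin L$, every strategy wins the honest game with probability at most $1/2$.*

*For $L\in\mathrm{PSPACE}$, the integer $T$ can be taken polynomial in $|x|$.*

**Proof:** It suffices to have a public-coin interactive proof with perfect completeness and soundness error $1/2$, whose verifier uses polynomial space and time at most $T$, and reads each coin and message bit once. The circuit $\delta$ then performs one verifier step, taking prover bits from $b$ and coins from $c'$. A counter enforces the first condition.

For PSPACE, such a proof with a polynomial-time verifier is due to Shamir (1992). For EXPTIME, we use the protocol of Goldwasser, Kalai, and Rothblum (2015), recalled here at the scale we need.

Unroll the computation on $x$ into a NAND circuit with layers $0,\dots,D$ of width $2^k$. Here $k$ and $\log D$ are polynomial, and the wiring and the bits of layer 0 are computable in polynomial time from their indices. The answer is at gate 0 of layer $D$. Work over a field $\mathbb F$ of characteristic 2 with $10kD\le|\mathbb F|<20kD$.

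Let $A_t$ be the multilinear extension of the values in layer $t$. Let $M_t(r,u,w)$ be the multilinear extension of the predicate that gate $r$ of that layer has inputs $u,w$. Then
$$A_t(r)=\sum_{u,w\in\{0,1\}^k}M_t(r,u,w)\bigl(1-A_{t-1}(u)A_{t-1}(w)\bigr).$$

The verifier holds a claim about one value of $A_t$, initially $A_D(0)=1$. The sum-check protocol (Lund et al. 1992), with $2k$ variables of degree at most 2, reduces this claim to a check involving $A_{t-1}$ at two points. The prover supplies a polynomial of degree at most $k$, claimed to be $A_{t-1}$ on the line through those points. The verifier uses it to finish the check and takes its value at a random point as the next claim. The final claim, about $A_0$, is checked directly.

An honest prover always passes. At each layer, a false claim becomes a true one without rejection with probability at most $(4k+k)/|\mathbb F|$. The total error is at most $1/2$. The verifier evaluates $M_t$ and $A_0$ by summing over Boolean points, in polynomial space and exponential time. □

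**Theorem 3** *For each $L\in\mathrm{EXPTIME}$, a polynomial-time algorithm maps $x$ to a monotone IF problem whose value is at least $1-2^{-2^{|x|}}$ if $x\in L$ and at most $2^{-2^{|x|}}$ otherwise. Every table has at most one parent, and only one entry is different from 0 and 1.*

*Consequently, monotone plan existence is EXPTIME-complete for every fixed rational $\theta\in(0,1)$.*

**Proof:** Take the game and the integer $T$ from Lemma 3. Put $h=2^{|x|}$ and $K=32T(h+1)$.

Construct a new game consisting of $K$ *epochs*. Each epoch restarts the original game and runs it for exactly $T$ rounds. After the last epoch, the planner wins if it has won every epoch and has reported at least $KT/2-K/8$ heads in total. Otherwise the game enters an absorbing losing configuration. The counters need only polynomially many bits. We analyze the one-sided version of this game, to which Lemma 2 applies.

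Let $H$ be the true number of heads among the $KT$ tosses. By Hoeffding's (1963) inequality, each of the events $H<KT/2-K/8$ and $H>KT/2+K/8$ has probability at most
$$\exp\!\left(-\frac{2(K/8)^2}{KT}\right)=e^{-(h+1)}.$$

Suppose $x\in L$. The planner reports truthfully and wins every epoch. It can lose only by missing the quota, which has probability at most $e^{-(h+1)}\le2^{-h}$.

Suppose $x\notin L$, and fix any strategy. Call an epoch *clean* if it is won without a false report. Conditional on any earlier history, an epoch is clean with probability at most $1/2$. Indeed, following the strategy until it would first lie, and playing arbitrarily thereafter, is a strategy for the honest game that wins whenever the epoch would be clean. The number of clean epochs is therefore stochastically dominated by a binomial variable with parameters $K$ and $1/2$. It is at least $3K/4$ with probability at most $e^{-K/8}\le e^{-(h+1)}$.

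Every false report turns heads into tails. If the planner wins and $H\le KT/2+K/8$, it has therefore made at most $K/4$ false reports. At least $3K/4$ epochs are then clean. Its winning probability is thus at most $2e^{-(h+1)}\le2^{-h}$.

For fixed $\theta$, these bounds lie on opposite sides of $\theta$ for all but finitely many $x$. Membership in EXPTIME is inherited from ST. □

## Polynomial-Length Plans

The same split occurs when the horizon is short. A plan that must succeed by a deadline with probability 1 has to allow for the worst outcome at every step, and so it gains nothing from observing the state.

**Theorem 4** *Polynomial-horizon plan existence for monotone ST is NP-complete for $\theta=1$ and PSPACE-complete for every fixed rational $\theta\in(0,1)$. Both hardness results hold for monotone IF with at most one parent per table.*

**Proof:** We claim that $v_l(s_0)=1$ if and only if some sequence of at most $l$ actions reaches a goal along the path $s_{i+1}=f(s_i,a_i)$.

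If a plan succeeds with probability 1, it succeeds when every outcome is the one given by $f$, since this execution has positive probability. Conversely, execute such a sequence without observing anything. By Lemma 1(b), the actual state after $i$ steps contains $s_i$, so a goal is reached. This proves membership in NP. For NP-hardness, apply Lemma 2 to a circuit that ignores $c'$ and performs one step of a nondeterministic polynomial-time machine, using $b$ for its choices.

For $\theta<1$, membership in PSPACE is inherited from ST. For hardness, repeat the proof of Theorem 3 with $L\in\mathrm{PSPACE}$ and $h=|x|$. Now $T$, $K$, and the horizon $JKT$ are polynomial. □

## Representational Equivalence

This section returns to the opening question. We first check that the four representations still have the same power as one another when all are required to be monotone. The construction adapts Littman's node-by-node simulation. It allows additional paths to the goal, so we claim only that it preserves the value.

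**Theorem 5** *A monotone ST problem can be translated in polynomial time into a monotone IF problem with the same value. Each original action is simulated in polynomially many steps.*

**Proof:** Add a copy $p{:}\mathit{old}$ of each proposition, a marker for each tree node, and a marker idle. Put idle in the initial state and the goal set, and implement preconditions with no-error. There are three kinds of action.

1. To begin simulating $a$, require idle, copy every $p$ to $p{:}\mathit{old}$, and move the marker to the root of the first tree of $a$.
2. At an internal node, require its marker and move it to either child. Moving to the true child also requires the tested proposition, read from its old or new copy as appropriate. Moving to the false child requires nothing more.
3. At a leaf, require its marker and set the tree's proposition with the leaf's probability. Move the marker to the next root, or to idle after the last tree.

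All tables are monotone and have at most three parents. Following the correct branches reproduces $a$, so the value does not decrease.

Conversely, any legal choice of branches reaches the leaf belonging to an argument vector no larger than the actual one: make exactly the tests answered "true" true. The probability used is therefore at most the correct $q_i$. Use the same draws $U_i$ as in Lemma 1 for the simulation and the original action. By induction on $i$, the simulated successor is contained in the original successor, whatever branches are chosen. Lemma 1(a) and induction on $l$ now bound the probability of success within $l$ simulated actions by $v_l$. □

A single negation takes a problem out of this class.

**Theorem 6** *For IF problems in which all tables but one are monotone, almost-sure plan existence is EXPTIME-complete, and its polynomial-horizon version is PSPACE-complete.*

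**Proof:** Membership is inherited from ST. For hardness, apply the honest version of Lemma 2 to the games of Lemma 3, with horizon $JT$ in the polynomial case. □

Correlation can take the place of that negation, and we can say exactly when. An *effect pattern* is an explicitly listed rational distribution on $\{\mathrm{delete},\mathrm{keep},\mathrm{add}\}^k$. Order these vectors coordinatewise, with $\mathrm{delete}<\mathrm{keep}<\mathrm{add}$. A pattern has a *least outcome* if its support has a least element.

For a set $\Sigma$ of patterns, a *positive $\Sigma$-problem* is a STRIPS problem with positive preconditions and goals. Each action has deterministic add and delete effects, and may also apply patterns from $\Sigma$ independently to disjoint tuples of other propositions. An action is available only when its preconditions hold.

Independent effects correspond to patterns with $k=1$, which always have a least outcome. So does "add both or add neither." The *exclusive choice* between (add, delete) and (delete, add) does not. This is the pattern produced by giving a random proposition a complementary partner.

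**Theorem 7** *Fix a set $\Sigma$ of effect patterns.*

*(a) If every pattern in $\Sigma$ has a least outcome, almost-sure plan existence for positive $\Sigma$-problems is PSPACE-complete, and its polynomial-horizon version is NP-complete.*

*(b) Otherwise, these problems are EXPTIME-complete and PSPACE-complete, respectively.*

**Proof:** For the lower bounds, we use the register program of Lemma 2 in STRIPS form. A triple $(r,\alpha,\gamma)$ becomes the precondition $[r=\alpha]$. If $\alpha\ne\gamma$, it also deletes that proposition and adds $[r=\gamma]$.

(a) An action available in $s$ is available in every superset of $s$, and each choice of pattern outcomes acts monotonically on states. Hence $v_l$ and $v$ are nondecreasing. Taking the least outcome of every pattern defines $f$ as in Lemma 1(b). The membership proofs of Theorems 2 and 4 now apply. Their hardness proofs for $\theta=1$ ignore the coin, so they apply with the toss and report instructions omitted.

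(b) The upper bounds follow as for ST, by solving the explicit MDP or searching the tree of executions depth first.

For hardness, take a pattern whose support $O$ has no least element, and let $\mu$ be the coordinatewise minimum of $O$. Introduce propositions $p_1,\dots,p_k$. Call them *prepared* when $p_i$ is true exactly for those $i$ with $\mu_i=\mathrm{delete}$. Let $y(o)$ be the set of these propositions that are true after outcome $o$ is applied to the prepared tuple.

The family $\{y(o):o\in O\}$ has no least member. For any $o\in O$, we have $o\ne\mu$, so there are $i$ and $o'\in O$ with $o'_i=\mu_i<o_i$. If $\mu_i=\mathrm{delete}$, then $p_i$ starts true, and $o$ leaves it true while $o'$ deletes it. If $\mu_i=\mathrm{keep}$, then $p_i$ starts false, and $o$ adds it while $o'$ does not. In either case, $y(o)\not\subseteq y(o')$.

The family therefore has distinct minimal members $Y_0,Y_1,\dots,Y_d$, with $d\ge1$. Take a game from Lemma 3. Prepare the tuple initially, and let the toss apply the pattern to it. Reporting 0 requires $Y_0$. For each $j\ge1$, provide an action that reports 1 and requires $Y_j$. Every report prepares the tuple again.

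Every outcome permits some report. Outcome $Y_0$ permits only 0, and outcome $Y_1$ permits only 1. If $x\in L$, the planner makes any permitted report and follows the strategy that wins for all coin sequences. It reaches the goal within $JT$ steps.

If $x\notin L$, restrict a deterministic plan to the outcomes $Y_0$ and $Y_1$. This gives a strategy for the honest game, which loses on some sequence of $T$ coins. The corresponding sequence of outcomes has positive probability, so the value is below 1. □

**Corollary** *Let the source language be either IF or positive STRIPS with exclusive choice. Let the target be either monotone ST or positive STRIPS with independent effects. A polynomial-time translation that preserves whether the value is 1 exists if and only if PSPACE = EXPTIME.*

**Proof:** By Theorems 2, 6, and 7, such a translation is a reduction from an EXPTIME-complete problem to a PSPACE-complete problem. □

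In particular, unless these classes coincide, no polynomial-time translation into either target preserves success probabilities, however much it lengthens plans.

## Discussion

Negation and correlation supply the same ability: they let a random event have alternatives of which none is at least as bad as all the others. When a worst alternative is always known, almost-sure planning needs only logarithmically many rounds of reachability in the state space. For monotone problems, this gives it the same complexity as deterministic planning. Since almost-sure success depends only on which outcomes are possible, Theorems 2, 6, and 7 also classify strong cyclic planning in the corresponding nondeterministic languages.

Theorem 3 shows why the conclusion is confined to probability 1. A monotone domain cannot force the planner to admit its good luck, but it can check the planner's reports statistically. The check occasionally rejects a truthful planner. By Theorem 2, no polynomial-time reduction can eliminate that small error unless PSPACE = EXPTIME.

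Two questions remain. We do not know the exact complexity of the explicit problem in Theorem 1, which is NL-hard and in $\mathrm{NC}^3$. We also do not know whether the few rounds of that algorithm make it useful in practice. A symbolic implementation would manipulate relations on pairs of states, which may be much larger than the sets of states used by current planners.

## References

Bäckström, C. 1995. Expressive equivalence of planning formalisms. *Artificial Intelligence* 76(1–2):17–34.

Borůvka, O. 1926. O jistém problému minimálním. *Práce Moravské Přírodovědecké Společnosti* 3:37–58.

Bylander, T. 1994. The computational complexity of propositional STRIPS planning. *Artificial Intelligence* 69.

Cimatti, A.; Pistore, M.; Roveri, M.; and Traverso, P. 2003. Weak, strong, and strong cyclic planning via symbolic model checking. *Artificial Intelligence* 147(1–2):35–84.

de Alfaro, L. 1997. *Formal Verification of Probabilistic Systems*. Ph.D. Dissertation, Stanford University.

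Domshlak, C. 2013. Fault tolerant planning: Complexity and compilation. In *Proceedings of ICAPS*.

Goldwasser, S.; Kalai, Y. T.; and Rothblum, G. N. 2015. Delegating computation: Interactive proofs for muggles. *Journal of the ACM* 62(4).

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

Jackson, M. O., and Sonnenschein, H. F. 2007. Overcoming incentive constraints by linking decisions. *Econometrica* 75(1):241–257.

Le Roux, S., and Pérez, G. A. 2018. The complexity of graph-based reductions for reachability in Markov decision processes. In *Proceedings of FoSSaCS*. arXiv:1710.07903.

Littman, M. L. 1997. Probabilistic propositional planning: Representations and complexity. In *Proceedings of AAAI*.

Littman, M. L.; Goldsmith, J.; and Mundhenk, M. 1998. The computational complexity of probabilistic planning. *Journal of Artificial Intelligence Research* 9:1–36.

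Lund, C.; Fortnow, L.; Karloff, H.; and Nisan, N. 1992. Algebraic methods for interactive proof systems. *Journal of the ACM* 39(4):859–868.

Nebel, B. 2000. On the compilability and expressive power of propositional planning formalisms. *Journal of Artificial Intelligence Research* 12:271–315.

Papadimitriou, C. H., and Tsitsiklis, J. N. 1987. The complexity of Markov decision processes. *Mathematics of Operations Research* 12(3):441–450.

Puterman, M. L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. New York: Wiley.

Rintanen, J. 2004. Complexity of planning with partial observability. In *Proceedings of ICAPS*.

Savitch, W. J. 1970. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4(2):177–192.

Shamir, A. 1992. IP = PSPACE. *Journal of the ACM* 39(4):869–877.

Wellman, M. P. 1990. Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence* 44(3):257–303.
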